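# Near-Optimal Local Rules for Content Dissemination in Delay Tolerant Networks with Independent Meeting Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this report we consider a service provider that keeps a dynamic content fresh in a Delay Tolerant Network (DTN) of $M$ nodes. It can update any node at any time for a fixed price, and nodes share their most recent version for free when they meet. Known solutions tune static update rates by convex optimization and are optimal only among static policies. We compare instead with clairvoyant policies, which know all future meetings. We assume that the meeting processes of different pairs, or groups, of nodes are independent and stationary. They are otherwise arbitrary and may have memory.

First, we prove that if each node requests updates at a rate proportional to the age of its own copy, then total age plus update cost is at most 5 times the clairvoyant optimum. The best static rates can lose a factor of order $M^{1/4}$. Second, we consider content with a deadline. With $K(\delta)$ times more bandwidth and a deadline $2+\delta$ times longer, updating uniformly random nodes keeps as large a fraction of the nodes fresh as any clairvoyant policy, up to $\delta$. The factor 2 is sharp for this rule. Finally, we show that the first result fails without independence, and that under slotted Markovian mobility, rates that depend on the mobility state obtain half the utility of any stationary causal policy.

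**Key-words:** delay tolerant networks, distributed optimization, age of information, clairvoyant policies, first passage percolation

## 1 Introduction

A DTN can relieve a Service Provider (SP) of much of its traffic. When many users follow the same dynamic content, the SP may send each update to a few of them and let their meetings do the rest. Choosing those users is a global problem, because the value of an update depends on whom the recipient will meet, on whom those nodes will meet in turn, and on what they all hold already. This information is hard to collect in a disconnected network, and users may not wish to disclose it.

Ioannidis, Chaintreau and Massoulié [2] let the SP update node $i$ at a constant Poisson rate $x_i$, and prove that the total utility is concave in these rates. Masiero and Neglia [1] extend the distributed sub-gradient method to mobility with memory and to asynchronous nodes. In their case study, the nodes use it to compute the rates themselves. Each node stores an $M$-dimensional estimate and measures its meeting rates, and dissemination is limited to two hops so that gradients have a closed form.

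These works leave two questions open. The first is how far the best static rates are from the best policy overall. The second is how much the nodes need to learn about the network to come close to that policy. Simulations suggest that they need little: in [3], random recipients do better than most of the more elaborate choices tested.

As a first contribution, we answer both questions for every network in which different pairs, or groups, of nodes meet according to independent stationary processes. We assume that the SP can always reach every node at the same price. If each node requests an update at a rate proportional to the age of its copy, then total age plus update cost is within a factor 5 of that of any policy, even one that knows all future meetings. The rule uses no meeting statistics, no consensus and no knowledge of $M$. The proof also gives a formula for the optimal cost, up to the same factor. Static rates have no such guarantee when meetings have memory.

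Furthermore, under the same assumptions, we study the deadline utility of [1]. We prove that the uniform allocation matches clairvoyant policies, up to a small additive error, when given a constant factor more bandwidth and slightly more than twice the deadline. We then examine what remains true for dependent meetings.

To our knowledge, these are the first constant-factor guarantees against all policies for this problem on arbitrary topologies. Such guarantees are known when nodes are served only by a base station [4]. For nodes that share content, [5] studies the structure of optimal causal policies, and [6, 7] evaluate the age under given static rates. For a single diffusion, mainly on random graph models, [8] shows that a few additional random seeds can match an omniscient choice.

Our proofs borrow from three sources. The age-proportional rule is an analogue of Meyerson's rule for online facility location [9]. Our lower bound adapts the radii used for metric facility location in [10, 11]. The relation between age and first passage percolation appears, for Poisson meetings, in [7]. The new difficulty is that delays in a DTN are not symmetric, so they do not form a metric, and a clairvoyant SP can exploit every favourable sequence of meetings. Lemma 2 overcomes it.

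The report is organized as follows. In Sec. 2 we state the problem, and in Sec. 3 we introduce the local rules. Sec. 4 compares backward and forward propagation, and Sec. 5 derives the main result. Sec. 6 treats content with a deadline, and Sec. 7 dependent meetings. Sec. 8 concludes the report.

## 2 Overview of the Dissemination Problem

We consider $M$ nodes and a family of subsets of nodes, called *groups*. Group $e$ meets at the instants of a random set $N_e\subset\mathbb R$. At a meeting, all its members obtain the most recent version that any of them holds. Usually the groups are pairs, but larger groups are allowed.

We write $(j,s)\to(i,t)$ if a version held by $j$ at time $s$ can reach $i$ by time $t$. That is, $s\le t$, and either $j=i$ or there are groups $e_1,\dots,e_r$ meeting at times $s\le t_1\le\dots\le t_r\le t$, with $j\in e_1$, $i\in e_r$, and consecutive groups intersecting. This relation is transitive.

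**Assumption 1** (Mobility model). *The sets $N_e$ are mutually independent stationary point processes, with finitely many points in each bounded interval.*

Each group may have its own law. Examples are Poisson processes, renewal processes with any finite-mean inter-meeting time, Markov-modulated processes, and periodic schedules with independent uniform phases. We write
$$Q_e(u)=P\big(N_e\cap[0,u]=\emptyset\big),$$
and note that $Q_e(0)=1$ by stationarity.

An *injection* $(j,s)$ gives node $j$ a version generated at time $s$. Every node receives a free injection at time 0. A *policy* $\pi$ is any random, locally finite set of injections at positive times. It may depend on all past and future meetings, and we call it *clairvoyant* to stress this. The age of node $i$ is
$$Y_i(t)=t-\max\{s:\ \text{some injection }(j,s)\text{ satisfies }(j,s)\to(i,t)\}.$$

Node $i$ pays $w_i\,g(Y_i(t))$ per unit time. Here $w_i>0$, and the penalty $g$ is finite, non-decreasing and left-continuous, with $g(0)=0$. Over a horizon $T$, the average penalty and the bandwidth are
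$$A_T(\pi)=\frac1T\,\mathbb E\int_0^T\sum_i w_i\,g(Y_i(t))\,dt,\qquad \mu_T(\pi)=\frac1T\,\mathbb E\big[\text{number of injections in }(0,T]\big].$$
We denote by $A(\pi)$ and $\mu(\pi)$ their upper limits as $T\to\infty$.

**Problem 1** (Optimal dissemination). *Given the price $c>0$ of an injection, minimize over all policies*
$$J(\pi)=\limsup_{T\to\infty}\big[A_T(\pi)+c\,\mu_T(\pi)\big].$$

We also treat the version with a bandwidth constraint. The policies of [1, 2] are the *static allocations*, in which node $i$ is served by an independent Poisson process of rate $x_i$. A toy example shows that they can be far from optimal.

Consider a star with a hub and $m\ge4$ leaves, with $g(y)=y$, $w_i=c=1$ and $p=m^{-1/2}$. Each link is on or off according to its own stationary Markov chain. It is off with probability $p$, and leaves that state at rate $1/m$. While on, it generates Poisson meetings at rate $m$.

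A leaf served at rate $x$ has $P(Y_i(t)>y)\ge p\,e^{-y/m}e^{-xy}$ for $y<t$. Its long-run cost is therefore at least
$$x+\frac{p}{x+1/m}\ge2\sqrt p-\frac1m .$$
Hence every static allocation costs at least $2m^{3/4}-1$. We will see in Sec. 5 that a local rule costs $O(m^{1/2})$.

## 3 Local Update Rules

Let $h:[0,\infty)\to[0,\infty)$ be non-decreasing and not identically zero. Under the *local rule* defined by $h$, node $j$ requests an injection at rate $w_jh(Y_j)$. Formally, each node $j$ has its own unit-intensity Poisson process on $(0,\infty)^2$, independent of everything else. It makes a request at time $s$ if this process has a point $(s,u)$ with $u\le w_jh(Y_j(s^-))$. Two choices are of particular interest.

**Rule 1** (Age-proportional requests). Take $h(y)=\gamma y$, with $\gamma>0$.

**Rule 2** (Uniform allocation). With $w_i=1$, take $h\equiv\mu/M$. The SP then uses bandwidth $\mu$ and picks each recipient uniformly at random.

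Two issues arise in the analysis. The first is that requests interact, since a request refreshes other nodes and so reduces their own requests. The second is that we must bound the cost of all clairvoyant policies at once. We settle the first issue here.

Fix a node $i$ and a time $t$. The *backward delay* $D_k\in[0,\infty]$ of node $k$ is defined by requiring that $(k,s)\to(i,t)$ if and only if $s\le t-D_k$. Let $H(y)=\int_0^yh$, with $H(y)=0$ for $y\le0$. We define $V_i$, and a random variable $\bar Y_i$, by
$$V_i(y)=\sum_k w_k\,H(y-D_k),\qquad P(\bar Y_i>y)=\mathbb E\,e^{-V_i(y)}.\tag{1}$$
The function $V_i$ is continuous and vanishes at 0. It tends to infinity because $D_i=0$. Thus $\bar Y_i$ is well defined, and by stationarity its law does not depend on $t$.

**Lemma 1** (Age under a local rule). *For jointly stationary meeting processes, independent or not, the local rule satisfies $P(Y_i(t)>y)\le P(\bar Y_i>y)$ for all $i$, $t$ and $y$.*

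*Proof.* Since $Y_i(t)\le t$, we may assume $y<t$. Condition on the meetings. Suppose that the Poisson process of some node $k$ has a point in the region
$$\{(s,u):\ t-y<s\le t-D_k,\quad u\le w_kh(s-t+y)\}.$$
If $Y_k(s^-)\ge s-t+y$, then $k$ makes a request at time $s$. Otherwise $k$ already holds a version generated after $t-y$. In both cases such a version reaches $(i,t)$, so $Y_i(t)<y$.

The regions have total area $V_i(y)$. They are therefore all empty with probability $e^{-V_i(y)}$. ∎

## 4 Backward and Forward Propagation

By Lemma 1, a local rule serves a node well when many nodes can reach it. An injection, on the other hand, is valuable when it reaches many nodes. On a single trace these properties can differ greatly. A broadcast along a binary tree reaches everybody, while each node hears only from logarithmically many others. We show that, under Assumption 1, they are comparable in distribution.

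Fix $(i,t)$ and $\sigma\ge0$, and let
$$S=\{k:D_k\le\sigma\}.$$
The set $S$ contains every node at which an injection made in $[t-\sigma,t]$ could serve $(i,t)$. Now start a dissemination from all of $S$ at time $t-\sigma$, and define the *forward delays*
$$D_k^+=\min\{u\ge0:\ (j,t-\sigma)\to(k,t-\sigma+u)\text{ for some }j\in S\},$$
with $\min\emptyset=\infty$. This dissemination uses the same meetings that determine $S$.

**Lemma 2** (Reflection). *Let Assumption 1 hold and fix $(i,t)$. There is an increasing family of $\sigma$-fields $\mathcal F_\sigma$ such that $S$ is $\mathcal F_\sigma$-measurable and, conditionally on $\mathcal F_\sigma$:*

1. *the processes $N_e$ are independent;*
2. *the vector $(D_k^+)_k$ stochastically dominates the vector $((D_k-\sigma)_+)_k$.*

*Proof.* We use the following fact. Suppose that independent random objects are queried one at a time, each at most once, and that each query is chosen from the previous answers. Then, given the answers so far, the objects remain independent. Each has its original law, conditioned on its own answer if it has been queried. This follows by induction on the number of queries.

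For a group $e$, let
$$D_e=\min_{k\in e}D_k,\qquad \varphi_e=\min\{u\ge D_e:\ t-u\in N_e\}.$$
We have $D_i=0$, and $D_k=\min_{e\ni k}\varphi_e$ for $k\ne i$. Dijkstra's algorithm computes these delays. It settles the nodes in increasing order of delay, and queries a group for $\varphi_e$ when the first of its members is settled.

We stop the algorithm at level $\sigma$. Each query then returns $\varphi_e$ if $\varphi_e\le\sigma$, and "none" otherwise. Let $\mathcal F_\sigma$ be generated by the answers. The settled nodes form $S$, and the answers at one level determine those at any lower level. Statement 1 follows from the fact above.

Given $\mathcal F_\sigma$, there are three kinds of groups.

- An *inner* group has $\varphi_e\le\sigma$, and is contained in $S$.
- An *outer* group is disjoint from $S$. It has not been queried and keeps its original law.
- A *boundary* group has answered "none". It is conditioned to have no meeting in $[t-\sigma,\,t-\sigma+\ell_e]$, where $\ell_e=\sigma-D_e$.

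For a boundary group, let $\xi_e^+$ be the time from $t-\sigma$ to its next meeting, and $\xi_e^-$ the time back to its previous meeting. By stationarity,
$$P(\xi_e^+>u\mid\mathcal F_\sigma)=\frac{Q_e(\max\{u,\ell_e\})}{Q_e(\ell_e)}\ \ge\ \frac{Q_e(u+\ell_e)}{Q_e(\ell_e)}=P(\xi_e^->u\mid\mathcal F_\sigma).\tag{2}$$

Under the conditional law, run Dijkstra's algorithm forward from $S$ at time $t-\sigma$. Inner groups play no role, and a boundary group has waiting time $\xi_e^+$. An outer group is queried at an instant determined by earlier answers about other groups. By stationarity, its waiting time has tail $Q_e$ whatever those answers are. We give any outer group that is never queried an independent waiting time with the same tail.

It follows that $(D_k^+)_k$ has the law of the shortest-path distances from $S$ when groups have independent lengths. Boundary groups have lengths $\xi_e^+$, and outer groups have lengths with tail $Q_e$.

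For $s\le t-\sigma$, we have $(k,s)\to(i,t)$ exactly when $(k,s)\to(j,t-\sigma)$ for some $j\in S$. Thus $(D_k-\sigma)_+$ is the backward delay of $k$ from $S$ at time $t-\sigma$. The same argument, run backward, gives these delays the same representation with $\xi_e^-$ in place of $\xi_e^+$. Distances are non-decreasing in the lengths, so (2) proves statement 2. ∎

The case $\sigma=0$ of the proof gives a useful representation. Give the groups independent lengths with tails $Q_e$, and let $d$ be the resulting shortest-path distance. Then
$$(D_k)_k\ \text{ has the law of }\ (d(i,k))_k.\tag{3}$$

## 5 Comparison with Clairvoyant Policies

We now show that the variables $\bar Y_i$, which bound the ages under a local rule from above, also bound the cost of every policy from below. The idea is to give each node, at each time, a target age. We choose the targets so that no single injection, however lucky, saves much with respect to them.

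**Proposition 1** (Lower bound for every policy). *Let Assumption 1 hold. Suppose that $\lambda\ge3$ and $\kappa>0$ satisfy*
$$\int_{a-u}^a\big(g(a)-g(v)\big)\,dv\le\kappa\,H\big(u+(\lambda-3)a\big)\qquad\text{for all }0\le u\le a.\tag{4}$$
*Then, for every clairvoyant policy $\pi$ and every $T>0$,*
$$\sum_iw_i\,\mathbb E\,g(\bar Y_i/\lambda)\le A_T(\pi)+\kappa\Big(\mu_T(\pi)+\frac MT\Big).\tag{5}$$

*Proof.* For $a>0$, take the forward delays of Sec. 4 at $(i,t)$ with $\sigma=a$, and set
$$Z_{i,t}(a)=\sum_kw_k\,H\big((\lambda-1)a-D_k^+\big).$$
Let $\theta$ be exponential with mean 1, independent of the meetings and of $\pi$. The target age is
$$\alpha(i,t)=\sup\{a\in\mathbb Q,\ a>0:\ Z_{i,t}(a)\le\theta\},$$
with $\sup\emptyset=0$. Since $Z_{i,t}(a)\ge w_iH(2a)$, the targets are bounded, uniformly in $(i,t)$, once $\theta$ is given.

We first show that the targets are large. By Lemma 2, $Z_{i,t}(a)$ is stochastically dominated by $V_i(\lambda a)$. Hence, for rational $a>0$,
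$$P(\alpha(i,t)\ge a)\ge\mathbb E\,e^{-Z_{i,t}(a)}\ge\mathbb E\,e^{-V_i(\lambda a)}=P(\bar Y_i>\lambda a).$$
Letting $a$ decrease to any $b\ge0$ gives $P(\alpha(i,t)>b)\ge P(\bar Y_i/\lambda>b)$. Therefore
$$\mathbb E\,g(\alpha(i,t))\ge\mathbb E\,g(\bar Y_i/\lambda).\tag{6}$$

Next, fix all the randomness and any pair $(j,s)$. Let $\Delta_k=\min\{v:(j,s)\to(k,s+v)\}$. The saving due to an injection at $(j,s)$ is
$$\Gamma(j,s)=\sum_kw_k\int_{\Delta_k}^\infty\big(g(\alpha(k,s+v))-g(v)\big)_+\,dv .$$
We claim that
$$\Gamma(j,s)\le\kappa\theta.\tag{7}$$
To prove this, consider the saving when all targets equal $a$:
$$W(a)=\sum_kw_k\int_{\Delta_k}^\infty\big(g(a)-g(v)\big)_+\,dv .$$
This function is non-decreasing and left-continuous.

Suppose that $(j,s)\to(i,t)$ and $t-s\le a$. Then $j$ belongs to the set $S$ that defines $Z_{i,t}(a)$. Since $t-a\le s\le t$, we get $D_k^+\le a+\Delta_k$ for every $k$. Applying (4) with $u=a-\Delta_k$ to each $k$ with $\Delta_k<a$, we obtain
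$$W(a)\le\kappa\sum_kw_k\,H\big((\lambda-2)a-\Delta_k\big)\le\kappa\,Z_{i,t}(a).\tag{8}$$

Call $(i,t)$ *active* if $(j,s)\to(i,t)$ and $\alpha(i,t)>t-s$. Only active pairs contribute to $\Gamma(j,s)$, so we may assume that there is one. Let $a^*$ be the supremum of their targets.

The target of an active pair is a supremum of numbers $a>t-s$ with $Z_{i,t}(a)\le\theta$. By (8), each of these numbers has $W(a)\le\kappa\theta$. Left-continuity gives $W(a^*)\le\kappa\theta$. Since $\Gamma(j,s)\le W(a^*)$, this proves (7).

Finally, consider the policy $\pi$. Its age $Y_i(t)$ equals $t-s$ for some injection $(j,s)\to(i,t)$. Thus
$$g(\alpha(i,t))\le g(Y_i(t))+\sum_{\text{injections }(j,s)\to(i,t)}\big(g(\alpha(i,t))-g(t-s)\big)_+ .$$
Multiply by $w_i$, sum over $i$ and integrate over $[0,T]$. By (7), each injection in $[0,T]$, including the $M$ initial ones, contributes at most $\kappa\theta$. We take expectations, use (6) and the independence of $\theta$, and divide by $T$. This gives (5). ∎

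We can now state our main result.

**Proposition 2** (Near-optimality of local rules). *Let Assumption 1 hold, and let $\pi$ be any clairvoyant policy.*

*(a) Let $g(y)=y$, and let $\rho$ be Rule 1 with $\gamma=1/(4c)$. Then*
$$J(\rho)\le5\,J(\pi).$$
*Moreover, the optimal value of Problem 1 lies between $B/4$ and $5B/4$, where*
$$B=\sum_iw_i\int_0^\infty\mathbb E\exp\Big(-\frac1{8c}\sum_kw_k\,\big(y-d(i,k)\big)_+^2\Big)\,dy.\tag{9}$$

*(b) Let $g(y)=y$, and let $\rho$ be Rule 1 with any $\gamma>0$. If $\mu(\pi)\le\mu(\rho)$, then $A(\rho)\le9.6\,A(\pi)$.*

*(c) Let $g\not\equiv0$ satisfy $g(4y)\le Cg(y)$ for all $y$, and let $\rho$ be the local rule with $h=g/c$. Then $J(\rho)\le2C\,J(\pi)$.*

*Proof.* For Rule 1, write $B=\sum_iw_i\,\mathbb E\bar Y_i$. This is finite because $V_i(y)\ge\gamma w_iy^2/2$. When $\gamma=1/(4c)$, it agrees with (9) by (1) and (3). The expected number of requests is the expected integral of their rate, so Lemma 1 gives
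$$A_T(\rho)\le B,\qquad\mu_T(\rho)=\gamma A_T(\rho)\le\gamma B.\tag{10}$$

The left side of (4) is $u^2/2$. Since $a\ge u$, the right side is at least $\kappa\gamma(\lambda-2)^2u^2/2$. Proposition 1 therefore yields, for every $\lambda\ge3$,
$$\frac B\lambda\le A_T(\pi)+\frac{\mu_T(\pi)+M/T}{\gamma(\lambda-2)^2}.\tag{11}$$

For (a), take $\lambda=4$ and let $T\to\infty$. Then (11) gives $B/4\le J(\pi)$, while (10) gives $J(\rho)\le5B/4$.

For (b), take $\lambda=6$ and use $\mu(\pi)\le\gamma B$. Then $B/6\le A(\pi)+B/16$, that is, $B\le9.6\,A(\pi)$.

For (c), condition (4) holds with $\lambda=4$ and $\kappa=c$. Indeed its left side is at most $ug(a)$, and $ug(a)\le\int_0^{u+a}g$. Since $c\,\mu_T(\rho)=A_T(\rho)$, Lemma 1 and Proposition 1 give
$$J(\rho)\le2\sum_iw_i\,\mathbb E\,g(\bar Y_i)\le2C\sum_iw_i\,\mathbb E\,g(\bar Y_i/4)\le2C\,J(\pi).\qquad∎$$

Formula (9) involves the meeting processes only through the functions $Q_e$. All their other features, including how predictable they are, change the optimal cost by at most a factor 5.

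Let us return to the toy example. A link has no meeting in $[0,p]$ only if it is off at time 0, or switches off before time $p$, or stays on without a meeting. Each of these events has probability at most $p$, so $Q_e(p)\le3p$. By Markov's inequality, more than half of the links have length above $p$ with probability at most $6p$.

Hence, except with probability $9p$, at least $m/2$ leaves lie within distance $2p$ of a given node. In that case the exponential in (9) has integral $O(p)$ over $y$, and in any case its integral is $O(1)$. Thus Rule 1 costs $O(m^{1/2})$. The best static allocation is worse by a factor of order at least $M^{1/4}$.

## 6 Content with a Deadline: a Case Study

In the case study of [1], a copy is useful only while its age is at most $\tau$. We take $w_i=1$ and measure the fraction of nodes with a useful copy:
$$U_T(\pi,\tau)=\frac1{MT}\sum_i\int_0^TP(Y_i(t)\le\tau)\,dt,\qquad U(\pi,\tau)=\limsup_{T\to\infty}U_T(\pi,\tau).$$

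**Proposition 3** (Uniform allocation). *Let Assumption 1 hold, and let $\rho$ be Rule 2 with bandwidth $\mu>0$.*

*(a) For every clairvoyant policy $\pi$, every $\tau>0$ and every $\lambda\ge3$,*
$$U(\rho,\lambda\tau)\ge U(\pi,\tau)-\frac{\mu(\pi)}{(\lambda-2)\mu}.$$

*(b) For every $\delta\in(0,1)$ there is a constant $K$, depending only on $\delta$, with the following property. If $\pi$ is clairvoyant and $\mu\ge K\mu(\pi)$, then for every $\tau>0$*
$$U(\rho,(2+\delta)\tau)\ge U(\pi,\tau)-\delta .$$

*(c) The factor 2 is sharp. For all $\lambda\in(0,2)$, $K\ge1$ and $\delta\in(0,1)$, there are a network with independent Poisson meetings and a static allocation $\pi$ such that $U(\pi,1)\ge1-\delta$, while $U(\rho,\lambda)\le\delta$ for $\mu=K\mu(\pi)$.*

Since $K$ does not depend on $\tau$, part (b) compares the whole age distributions. Its proof needs two tools.

The first concerns a finite rooted tree in which some vertices are marked. For a marked vertex $i$, delete the path from the root to $i$. The *pieces* of $i$ are the remaining components, together with the marked vertices of the path taken as singletons. We call $i$ *$(r,n)$-supported* if one can form $r$ disjoint classes of its pieces, each containing at least $n$ marked vertices. The next lemma is proved in Appendix A.

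**Lemma 3.** *For every integer $r\ge1$ and real $n\ge1$, at most $ne^{2r}$ marked vertices are not $(r,n)$-supported.*

The second tool is the van den Berg–Kesten–Reimer inequality [12, Theorem 6 and Corollary 7]. Consider finitely many independent variables with values in a Borel subset of $\mathbb R$, and a Borel event $G$. The probability that there are $r$ pairwise disjoint sets of variables, each of whose values force $G$ regardless of the other variables, is at most $P(G)^r$. It applies to point processes, because their state space is Borel isomorphic to a Borel subset of $\mathbb R$.

*Proof of Proposition 3.* For (a), take $g(y)=\mathbf 1\{y>\tau\}$. The left side of (4) is at most $u$, and the right side is at least $\kappa(\mu/M)(\lambda-2)u$. We apply Proposition 1 with $\kappa=M/((\lambda-2)\mu)$, and then Lemma 1. Part (c) is proved in Appendix B.

For (b), set
$$\eta=\frac\delta4,\quad m=\Big\lceil\frac2\delta\Big\rceil,\quad\varepsilon=\frac1m,\quad r=\Big\lceil\frac1\eta\ln\frac m\eta\Big\rceil,\quad K=\frac{me^{2r}\ln(1/\eta)}\eta,\quad n=\frac{M\ln(1/\eta)}{\mu\varepsilon\tau}.$$
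For a pair $(i,t)$, let $R_i$ be the event that at least $n$ nodes have $D_k\le(2+\varepsilon)\tau$. Its probability does not depend on $t$. On $R_i$ we have $V_i((2+2\varepsilon)\tau)\ge\ln(1/\eta)$. Since $2\varepsilon\le\delta$, Lemma 1 gives
$$U(\rho,(2+\delta)\tau)\ge\frac1M\sum_iP(R_i)-\eta.\tag{12}$$
If $n\le1$, then $R_i$ is certain and we are done. We assume $n>1$.

For $\ell=1,\dots,m$, let $\sigma_\ell=\ell\varepsilon\tau$, and let $S_\ell$ be the corresponding set of Sec. 4. Let $G_\ell$ be the event that the dissemination started from $S_\ell$ at time $t-\sigma_\ell$ covers at least $n$ nodes, including those of $S_\ell$, within time $(1+\varepsilon)\tau$. Let $E_\ell$ be the event that there are $r$ pairwise disjoint families of groups, each of which achieves this using only its own meetings.

Put $p_\ell=P(R_i\mid\mathcal F_{\sigma_\ell})$. Since $\sigma_\ell\le\tau$, statement 2 of Lemma 2 gives $P(G_\ell\mid\mathcal F_{\sigma_\ell})\le p_\ell$. Given $\mathcal F_{\sigma_\ell}$, the set $S_\ell$ is fixed and the processes $N_e$ are independent. The van den Berg–Kesten–Reimer inequality therefore gives
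$$P(E_\ell\mid\mathcal F_{\sigma_\ell})\le p_\ell^{\,r}.$$
By considering the first $\ell$ with $p_\ell>1-\eta$, we also get $P(R_i)\ge(1-\eta)P(\max_\ell p_\ell>1-\eta)$. Consequently
$$P\Big(\bigcup_\ell E_\ell\Big)\le P\big(\max_\ell p_\ell>1-\eta\big)+m(1-\eta)^r\le P(R_i)+2\eta.\tag{13}$$

Now associate a tree, rooted at $j$, with each injection $(j,s)$ of $\pi$. Its marked vertices are the nodes reached from $(j,s)$ by time $s+\tau$. The parent of such a node is the group whose meeting first reaches it. The parent of such a group is its first member to be reached. We break ties in the order of Dijkstra's algorithm, so each group appears at most once.

Suppose that $(j,s)\to(i,t)$, that $t-s\le\tau$, and that $i$ is $(r,n)$-supported in this tree. Choose $\ell$ with $\sigma_\ell-\varepsilon\tau\le t-s\le\sigma_\ell$. We claim that $E_\ell$ occurs.

Every node on the path from $j$ to $i$ can reach $(i,t)$ starting at a time no earlier than $s$. The same holds for every member of a group on that path. All these nodes therefore belong to $S_\ell$. Hence each node of a piece either belongs to $S_\ell$, or is reached from $S_\ell$ through groups of that piece. The meetings involved lie in
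$$[s,s+\tau]\subset[t-\sigma_\ell,\ t-\sigma_\ell+(1+\varepsilon)\tau].$$
Different pieces contain different groups. The $r$ classes of pieces thus provide the $r$ families required for $E_\ell$, which proves the claim.

So whenever $Y_i(t)\le\tau$ under $\pi$, either some $E_\ell$ occurs, or $i$ is an unsupported node in the tree of an injection made in $[t-\tau,t]$. By Lemma 3, each injection accounts for at most $ne^{2r}$ such nodes, each for a time at most $\tau$. With (13), this gives
$$U_T(\pi,\tau)\le\frac1M\sum_iP(R_i)+2\eta+\frac{ne^{2r}\tau}M\Big(\mu_T(\pi)+\frac MT\Big).$$
Since $\mu\ge K\mu(\pi)$, the upper limit of the last term is at most $\eta$. Comparing with (12) proves (b). ∎

The constant $K$ obtained here is very large. Part (b) identifies the exact threshold for the deadline, while part (a) is the useful bound at moderate bandwidth.

## 7 More General Mobility Models

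Assumption 1 allows memory in each meeting process, but no dependence among them. This restriction cannot simply be dropped. The next proposition is proved in Appendix C.

**Proposition 4** (Dependent meetings). *For arbitrarily large $M$ there are jointly stationary, dependent meeting processes with the following property. For $g(y)=y$, $w_i=1$ and $c=M$, Rule 1 with $\gamma=1/(4c)$ costs $\Omega(M^{1/8})$ times as much as a static allocation.*

In such networks, optimizing the rates as in [1, 2] gives a large gain over Rule 1. We now show that under Markovian mobility a convex program of that kind is also close to the best causal policy, provided that its rates may depend on the mobility state.

As in [1], time is slotted, and the contacts in slot $t$ are a function of $\Phi_t$, where $(\Phi_t)_{t\in\mathbb Z}$ is a stationary Markov chain with countably many states. In each slot the SP observes $\Phi_t$ and makes $n_j(t)$ injections at node $j$. The contacts take place afterwards.

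A policy is *stationary* if $(\Phi_t,n(t))$ is a stationary process and $n(t)$ has finite mean. It is *causal* if, given $\Phi_t$, the vector $n(t)$ is independent of $(\Phi_s)_{s>t}$. Thus it may use all past meetings and all current ages.

**Proposition 5** (Markovian mobility). *Given a stationary causal policy $\pi$, let $x_j(\phi)=\mathbb E[n_j(t)\mid\Phi_t=\phi]$. Let $\pi'$ make, conditionally on $\Phi$, independent Poisson numbers of injections with means $x_j(\Phi_t)$. Then $\pi'$ has the same bandwidth as $\pi$. Moreover, for every node $i$ and integer $y\ge0$,*
$$P_{\pi'}(Y_i\le y)\ge\tfrac12\,P_\pi(Y_i\le y).$$

*Proof.* The bandwidths are equal by the definition of $x$. Consider the age at the end of slot 0. For $-y\le t\le0$, let $S_t$ be the set of nodes at which an injection in slot $t$ would reach $i$ by then. Put
$$\Lambda_t=\sum_{j\in S_t}x_j(\Phi_t),\qquad q_t=\exp\Big(-\sum_{s=t}^0\Lambda_s\Big),\qquad q_1=1 .$$
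Then $P_{\pi'}(Y_i\le y)=1-\mathbb E\,q_{-y}$. Since $q_t\ge q_{-y}$, under $\pi$ we have
$$\mathbf 1\{Y_i\le y\}\le1-q_{-y}+\sum_{t=-y}^0q_t\sum_{j\in S_t}n_j(t).$$

Both $q_t$ and $S_t$ are functions of $(\Phi_s)_{s\ge t}$. By causality, the term of index $t$ has expectation $\mathbb E[q_t\Lambda_t]$. Moreover,
$$q_t\Lambda_t\le q_t(e^{\Lambda_t}-1)=q_{t+1}-q_t .$$
The sum telescopes, and we obtain $P_\pi(Y_i\le y)\le2(1-\mathbb E\,q_{-y})$. ∎

A non-negative, non-increasing utility is a constant plus a mixture of deadline utilities. Hence each node obtains at least half of its utility under $\pi$, even when nodes have different utilities. As in [2], the quantity $1-\mathbb E\,q_{-y}$ is concave in $x$, so finding the best rates is a convex problem. Unlike Rules 1 and 2, this policy needs to observe the mobility state.

## 8 Conclusions

In this report we studied the dissemination problem of [1, 2] over all policies, including those that know future meetings. For independent stationary meeting processes, requests at a rate proportional to the local age are within a factor 5 of optimal for total age plus update cost. The best static allocation can be polynomially worse. For content with a deadline, 2 is the exact factor by which the deadline must be extended for the uniform allocation to match every policy, up to a small error, with a constant factor more bandwidth.

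These results rely on bidirectional exchanges and on an SP that can always reach every node at the same price. We do not claim that the constants 5 and 9.6 are the best possible. It also remains open whether Rule 1 has a constant guarantee when the nodes perform independent reversible random walks, since the meetings of different pairs are then dependent.

## A Proof of Lemma 3

The proof is a Kraft-type inequality. The *size* of a piece is its number of marked vertices, and its *capped size* is the minimum of its size and $n$. Let $s(i)$ be the sum of the capped sizes of the pieces of $i$.

If $s(i)\ge2rn$, we can greedily form $r$ classes of pieces, each with total capped size in $[n,2n)$. Then $i$ is $(r,n)$-supported. It is therefore enough to prove that
$$\Psi:=\sum_{i\text{ marked}}e^{-s(i)/n}\le n .$$

We show by induction that a tree with $z$ marked vertices satisfies $\Psi\le be^{-b/n}$, where $b=\min\{z,n\}$. Split the tree into *parts*: the subtrees of the children of the root, and the root itself if it is marked. Let $b_1,b_2,\dots$ be their capped sizes, and let $\beta$ be their sum.

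Consider a marked vertex in the subtree with capped size $b_l$. Its value $s(i)$ exceeds its value within that subtree by $\beta-b_l$. By induction, this subtree contributes at most
$$e^{-(\beta-b_l)/n}\,b_le^{-b_l/n}=b_le^{-\beta/n}$$
to $\Psi$. A marked root has capped size 1 and contributes exactly $e^{-\beta/n}$. Hence $\Psi\le\beta e^{-\beta/n}$. This also covers a tree with one vertex.

If $z\le n$, then $\beta=z=b$. If $z>n$, then $\beta\ge n=b$, and $xe^{-x/n}$ is decreasing for $x\ge n$. In both cases $\Psi\le be^{-b/n}$. ∎

## B Proof of Proposition 3(c)

Choose $\varepsilon>0$ with $2(1-2\varepsilon)>\lambda$, and choose $x$ with $e^{-\varepsilon x}\le\delta/2$. Attach to a hub $L$ paths of $L-1$ edges each, and attach $L^2$ leaves to the far end of each path. We call a path together with its leaves a *branch*. Each edge of this tree has independent Poisson meetings of rate $L/(1-2\varepsilon)$.

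Let $L\to\infty$. By (3) and the law of large numbers, the delay from the hub to a leaf tends to $1-2\varepsilon$ in probability. The delay between leaves of different branches tends to $2(1-2\varepsilon)$. The nodes that are not leaves form a vanishing fraction of the network, and so does any single branch.

Let $\pi$ serve only the hub, at rate $x$. A leaf has age at most 1 if its delay from the hub is at most $1-\varepsilon$ and the hub was served during $[t-1,t-1+\varepsilon]$. Thus $U(\pi,1)\ge1-\delta/2-o(1)$.

Under Rule 2 with $\mu=Kx$, every leaf $i$ satisfies, for $t>\lambda$,
$$P(Y_i(t)\le\lambda)\le\frac{\mu\lambda}M\sum_kP(D_k\le\lambda)=o(1).$$
Taking $L$ large enough proves both inequalities. ∎

## C Proof of Proposition 4

Let $q\ge16$ be an integer. Attach to a hub $q$ paths of $L=q^3$ nodes each, so that $M=q^4+1$. The hub and all the nodes at depth 1 form one group, of level 1. For $d\ge2$, the nodes at depths $d-1$ and $d$ of a path form a group of level $d$. All groups of level $d$ meet at the instants
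$$\omega+\frac d{2L}+\mathbb Z,$$
where $\omega$ is a single uniform variable on $[0,1]$.

A version held by the hub reaches every node within time $3/2$. Serving only the hub, at rate 1, therefore costs at most $5M/2+c=7M/2$.

In the inward direction, meetings of consecutive levels are at least $1/2$ apart. So a version can leave its path within time $y$ only if it starts at depth at most $2y+1$. For $y\ge1$, at most $4qy$ nodes have such a depth, counting the hub.

Consider Rule 1, with $\gamma=1/(4M)$. By Lemma 1, every node has expected age at most $\int_0^\infty e^{-v^2/(8M)}dv\le3\sqrt M$. In an interval of length $y$, the expected number of requests at depth at most $2y+1$ is then at most
$$y\cdot4qy\cdot\frac{3\sqrt M}{4M}\le\frac{3y^2}q .$$

For $t>y$, a node other than the hub has age at most $y$ only if the interval $[t-y,t]$ contains such a request, or a request on its own path. Each request accounts, on its own path, for $L$ nodes during a time $y$. Averaging over nodes and times gives
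$$U_T(\rho,y)\le\frac1M+\frac yT+\frac{3y^2}q+\frac{y\,\mu_T(\rho)}q .$$

Take $y=\sqrt q/4$. For large $T$, the first three terms add up to at most $1/4$. If $\mu_T(\rho)\ge\sqrt q$, then the requests cost at least $M\sqrt q$. Otherwise $U_T(\rho,y)\le1/2$, and so $A_T(\rho)\ge My/2=M\sqrt q/8$.

In both cases the cost is at least $M\sqrt q/8$. The ratio to the static allocation is therefore at least $\sqrt q/28$, which is of order $M^{1/8}$. ∎
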